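# How Far Can Transfer Component Analysis Move from Kernel PCA? A Sharp Logarithmic Law in the Eigen-Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transfer Component Analysis (TCA) adapts kernel PCA to a domain shift by penalizing a maximum mean discrepancy. Its random features version, RF-TCA, was proposed by Feng et al. with a guarantee that rests on an eigen-gap. We ask how much adaptation such a gap leaves room for.

Let $\theta_j$ be the principal angles between the TCA and kernel PCA feature spaces built from the same fixed features. For $K$ source domains, a relative eigen-gap of at least $\Delta$ and any $q\ge1$, we prove that the supremum of $\sum_j\sin^q\theta_j$ is $K(c_q\log(1/\Delta)+O(q))$. The constant $c_q$ is an explicit supremum of ratios of elliptic-type integrals, with $c_1=1/(2\pi)$ and $c_2\approx0.1163$.

The upper bound holds for every sample size, output dimension, regularization and draw of the random features that meets the gap condition. The matching examples are high-dimensional datasets with the Gaussian kernel. With one source and $\Delta=10^{-4}$, the squared sines sum to less than $2.24$, however many dimensions are kept.

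**Index Terms:** Transfer component analysis, random features, kernel PCA, principal angles, low-rank perturbation.

## I. Introduction

Machine learning models are often trained on data from some devices and then deployed on others. Domain adaptation handles the resulting shift by seeking features on which the source and target data look alike. TCA [2] is a standard method of this kind. It selects $m$ whitened kernel features with small maximum mean discrepancy (MMD) between the domains.

Feng et al. [1] speed up TCA with random Fourier features [3], and build a federated protocol on the resulting RF-TCA method. Their Theorem 1 bounds, under an eigen-gap condition, the number $N$ of random features needed to reproduce TCA. Their Appendix B studies when the regularization $\gamma$ affects the output. It is natural to ask how much can be gained by increasing $N$ and tuning $\gamma$.

Without its MMD term, TCA is kernel PCA [4], which ignores the domain labels. The adaptation that TCA performs is therefore the displacement of its feature space from that of kernel PCA. The MMD term has rank at most $K$, but it need not be small, and it can rotate many more than $K$ directions. In this paper, we determine the largest displacement compatible with a given eigen-gap.

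### A. Our Approach and Contribution

We measure displacement by $D_q=\sum_j\sin^q\theta_j$. The quantity $D_2$ counts how many dimensions are replaced, and $D_1$ controls the change in least-squares fit. For $q\ge1$, define

$$
c_q=\sup_{0<a<1}\frac{1}{2\pi\,\mathcal K(a)}\int_a^1\frac{t^q\,dt}{\sqrt{(t^2-a^2)(1-t^2)}},\tag{1}
$$

where $\mathcal K(a)$ is the complete elliptic integral of the first kind with modulus $a$.

Our approach treats the sines as point charges in the right half-plane. The eigen-gap limits their Green potential, and an obstacle problem turns this limit into the constant (1). The contributions are the following.

1. **One source.** A relative eigen-gap $\Delta$ implies $D_q\le c_q\log(4/\Delta)+1$. Over Gaussian-kernel instances with this gap, the supremum of $D_q$ is at least $c_q\log(1/\Delta)-1$ (Theorem 1).
2. **Many sources.** With $K$ sources, the supremum lies between $K(c_q\log(1/\Delta)-1)$ and $K(c_q\log(1/\Delta)+5q)$ (Theorem 2).
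3. **A limit on RF-TCA.** With one source, replacing $D$ dimensions forces $\Delta\le4e^{-(D-1)/c_2}$, and this exponent is optimal (Section IV-B).

These results concern TCA and RF-TCA on fixed features, with the whitening constraint. They do not cover the FedRF-TCA protocol of [1], which drops that constraint and trains its feature extractors.

### B. Notations and Organization of the Paper

Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, $\|\cdot\|$ is the Euclidean or spectral norm, and logarithms are natural. We write $\mathbb C_+=\{\operatorname{Re}z>0\}$. A positive measure $\tau$ on $(0,1]$ has mass $|\tau|$ and Green potential

$$
u_\tau(z)=\int g(z,t)\,d\tau(t),\qquad g(z,t)=\log\left|\frac{z+t}{z-t}\right|,\qquad z\in\mathbb C_+.
$$

We use the arcsine law $\omega$ on $(-1,1)$ and the measures $\nu_a$ on $(a,1)$ given by

$$
d\omega=\frac{dt}{\pi\sqrt{1-t^2}},\qquad d\nu_a=\frac{dt}{\pi\mathcal K(a)\sqrt{(t^2-a^2)(1-t^2)}}.
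$$

In this notation, $2c_q=\sup_a\int t^q\,d\nu_a$.

Section II reviews earlier work and sets up the problem. Sections III and IV treat one source and several sources. Section V evaluates the bounds. Classical facts and two longer proofs appear in the appendices.

## II. Previous Efforts and Preliminaries

### A. Review of Previous Efforts

*1) TCA and subspace perturbation.* The kinship between TCA and kernel PCA is well known; see [2], [5]. Feng et al. [1] write the MMD term as an explicit rank-one correction, and we start from that form. The Davis–Kahan theorem [6] bounds the angles by the size of the correction divided by the gap. It gives no information once the correction is large.

*2) Low-rank perturbations.* The closest earlier result is that of Beckermann and Townsend [7], who bound the singular values of matrices with low displacement rank by Zolotarev numbers. Related estimates appear for updates of the matrix sign function [8] and for quantum impurity problems [9].

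Applied to Lemma 2 below, [7] already gives the order $D_q=O(K\log(4/\Delta))$. It treats each angle separately, and summing those bounds for $q=2$ gives a leading constant of about $0.17$. What we add is the optimal constant for every $q\ge1$ and every $K$, with matching examples and an error that stays bounded as $\Delta\to0$.

*3) The orthogonality catastrophe.* In the theory of Fermi gases, $D_2$ is called the Anderson integral [10]. In the one-dimensional models of [11] it grows logarithmically, with coefficient at most $1/\pi^2$ per scattering channel. Gebert [12] gives an exact formula for $\prod_j\cos^2\theta_j$ under a rank-one perturbation with a common gap. We find that $c_2>1/\pi^2$, so the Fermi gas coefficient is not the worst case.

*4) Borrowed tools.* We exchange the roles of coefficient and solution in a Lyapunov equation, as Pushnitski and Treil [13] do for Hankel operators. The diagonal scaling in Lemma 3 follows the idea of Bauer [14]. Lemma 4 uses a Lewy–Stampacchia argument [15], and Lemma 5 uses Soules' nonnegative matrices [16].

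### B. TCA and Kernel PCA

Consider $n$ points divided into source sets $\mathcal S_1,\dots,\mathcal S_K$ and a target set $\mathcal T$. Let $L\in\mathbb R^{n\times K}$ have columns $\mathbf 1_{\mathcal S_k}/|\mathcal S_k|-\mathbf 1_{\mathcal T}/|\mathcal T|$, and let $H=I-\mathbf 1\mathbf 1^{\mathsf T}/n$. Given a feature matrix $\Phi$ with $n$ columns, $\gamma>0$ and $1\le m<n$, consider

$$
\min_W\ \|W^{\mathsf T}\Phi L\|_F^2+\gamma\|W\|_F^2\quad\text{s.t.}\quad W^{\mathsf T}\Phi H\Phi^{\mathsf T}W=I_m.\tag{TCA}
$$

Let $\mathbf K$ be the Gaussian kernel matrix and $\boldsymbol\Sigma\in\mathbb R^{2N\times n}$ the random Fourier feature matrix. For $K=1$, the choices $\Phi=\mathbf K$, $\mathbf K^{1/2}$ and $\boldsymbol\Sigma$ give the vanilla TCA, R-TCA and RF-TCA of [1]. For $K>1$, the objective adds up the source–target MMD losses.

**Lemma 1 (Spectral form).** *Let $G=\Phi^{\mathsf T}\Phi$, $A=HGH$ and*

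$$
B=H\big(G-GL(\gamma I+L^{\mathsf T}GL)^{-1}L^{\mathsf T}G\big)H.
$$

*Then $0\preceq B\preceq A\preceq\|G\|I$ and $\operatorname{rank}(A-B)\le K$. If $\lambda_m(B)>\lambda_{m+1}(B)$ and $W$ solves (TCA), the columns of $H\Phi^{\mathsf T}W$ form an orthonormal basis of the top-$m$ eigenspace of $B$.*

*Proof.* Put $\Gamma=\gamma I+\Phi LL^{\mathsf T}\Phi^{\mathsf T}$ and $E=H\Phi^{\mathsf T}\Gamma^{-1/2}$. The Woodbury identity gives $B=\gamma EE^{\mathsf T}\succeq0$. The other inequalities and the rank bound follow from the definitions.

With $\tilde W=\Gamma^{1/2}W$, the problem is to minimize $\|\tilde W\|_F^2$ subject to $F=E\tilde W$ having orthonormal columns. For a given $F$ with columns in the range of $E$, the least value is $\operatorname{tr}F^{\mathsf T}(EE^{\mathsf T})^+F$. Ky Fan's principle finishes the proof. ∎

Deleting the MMD term replaces $B$ by $A$, which is kernel PCA on the same features.

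**Definition 1 (Displacement and gap).** Let $\Pi_A,\Pi_B$ project onto top-$m$ eigenspaces of $A,B$, with ties broken arbitrarily. Let $s_1\ge\dots\ge s_r>0$ be the nonzero sines of their principal angles, and set $D_q=\sum_js_j^q$. In particular, $D_2=m-\operatorname{tr}\Pi_A\Pi_B$. For $\Delta\in(0,1)$, the instance has *gap $\Delta$* if

$$
\lambda_m(B)-\lambda_{m+1}(B)\ge\Delta\|G\|>0.\tag{2}
$$

## III. The Sharp Law for a Single Source

In this section, we state the result for the setting of [1, Theorem 1] and prove it using four lemmas. Three of them are also used for several sources.

### A. Limits of TCA and RF-TCA

**Theorem 1 (One source).** *Let $q\ge1$, $\Delta\in(0,1)$ and $K=1$.*

*(i) Every instance with gap $\Delta$ satisfies*

$$
D_q\le c_q\log(4/\Delta)+1.
$$

*(ii) For every $\varepsilon>0$, and for each of vanilla TCA and R-TCA, there are a dataset, an output dimension $m$ and a regularization $\gamma$ with gap $\Delta$ and*

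$$
D_q\ge c_q\log(1/\Delta)-1-\varepsilon.
$$

*The size and dimension of this dataset are unrestricted. On the R-TCA dataset, RF-TCA has both properties with probability tending to one as $N\to\infty$.*

**Remark 1 (The gap condition).** The matrix $B$ of R-TCA is $\gamma$ times the matrix $\mathbf A_{\rm R}$ of [1]. Their relative eigen-gap $\tilde\Delta_\lambda$ therefore gives (2) with $\Delta=\gamma\tilde\Delta_\lambda$.

Our upper bounds use only the weaker condition $\lambda_m(A)-\lambda_{m+1}(B)\ge\Delta\|G\|$. This also follows from a gap in $A$, in which case the bounds hold simultaneously for all $\gamma$ and all domain labels. The bounds apply to any symmetric $A,B$ with spectra in $[0,1]$, $\operatorname{rank}(A-B)\le K$ and $\lambda_m(A)-\lambda_{m+1}(B)\ge\Delta$.

### B. Proof of Theorem 1

Write $S=\operatorname{diag}(s_1,\dots,s_r)$. We first remove the dependence on $n$, $m$ and $\Phi$.

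**Lemma 2 (An equation for the sines).** *For an instance with $K$ sources and gap $\Delta$, there are symmetric $P,Q$ with spectra in $[\Delta,1]$ such that $T=PS+SQ$ has rank at most $K$. The matrix with entries $Y_{ij}=T_{ij}/(s_i+s_j)$ satisfies*

$$
YS+SY=T,\qquad Y+Y^{\mathsf T}=P+Q.\tag{3}
$$

*Proof.* Normalize $\|G\|=1$. Put $x=\lambda_m(A)$ and $y=\lambda_{m+1}(B)$, so that $x-y\ge\Delta$. Since $y(1-x)\le(1-\Delta)^2/4$,

$$
\frac{x(1-y)}{y(1-x)}=1+\frac{x-y}{y(1-x)}\ge\left(\frac{1+\Delta}{1-\Delta}\right)^2,\tag{4}
$$

where the left side may be infinite. For $c>0$, the map

$$
\psi(t)=\frac{t-c(1-t)}{t+c(1-t)}
$$

increases from $[0,1]$ onto $[-1,1]$. By (4), we can choose $c$ so that $\psi(x)\ge\Delta$ and $\psi(y)\le-\Delta$.

Let $U$ contain the top $m$ eigenvectors of $A$, with eigenvalues $x_i$. Let $V$ contain the bottom $n-m$ eigenvectors of $B$, with eigenvalues $y_j$. The nonzero singular values of $X=U^{\mathsf T}V$ are the $s_j$. Moreover, $[(x_i-y_j)X_{ij}]=U^{\mathsf T}(A-B)V$ has rank at most $K$. Since

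$$
\psi(x_i)-\psi(y_j)=\frac{2c\,(x_i-y_j)}{(x_i+c(1-x_i))(y_j+c(1-y_j))},
$$

the matrix $\Lambda_1X+X\Lambda_2$ also has rank at most $K$, where $\Lambda_1=\operatorname{diag}(\psi(x_i))$ and $\Lambda_2=\operatorname{diag}(-\psi(y_j))$.

Take a thin singular value decomposition $X=U_1SV_1^{\mathsf T}$, and set $P=U_1^{\mathsf T}\Lambda_1U_1$ and $Q=V_1^{\mathsf T}\Lambda_2V_1$. Then $T=U_1^{\mathsf T}(\Lambda_1X+X\Lambda_2)V_1$. Finally, $T_{ij}+T_{ji}=(P+Q)_{ij}(s_i+s_j)$, which gives (3). ∎

For rank one, this equation is equivalent to an interpolation condition.

**Lemma 3 (Pick condition).** *Let $s_1\ge\dots\ge s_r>0$. There exist symmetric $P,Q$ with spectra in $[\Delta,1]$ and $\operatorname{rank}(PS+SQ)\le1$ if and only if*

$$
\left[\frac{1-(-1)^{i+j}\Delta}{s_i+s_j}\right]_{i,j=1}^r\succeq0.\tag{5}
$$

*In that case the $s_j$ are distinct, and one may take $P=Q$.*

*Proof.* Let $C=[1/(s_i+s_j)]$ and $J=\operatorname{diag}((-1)^j)$. Condition (5) reads $C\succeq\Delta JCJ$.

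Suppose that $PS+SQ=\alpha\beta^{\mathsf T}$. The diagonal entries show that $\alpha_i\beta_i>0$. Thus $Y=\operatorname{diag}(\alpha)\,C\operatorname{diag}(\beta)$ is diagonally similar to the symmetric matrix $\Lambda C\Lambda$, where $\Lambda=\operatorname{diag}(\sqrt{\alpha_i\beta_i})$. Each eigenvalue of $Y$ has a real eigenvector, and so lies in $[\Delta,1]$ by (3). Hence $\Delta\Lambda^{-2}\preceq C\preceq\Lambda^{-2}$, and $\Delta JCJ\preceq\Delta\Lambda^{-2}\preceq C$.

Conversely, assume (5). Its consecutive $2\times2$ minors show that the $s_j$ are distinct. Lemma 8 gives a positive diagonal $\Lambda_0$ with $C^{-1}=J\Lambda_0C\Lambda_0J$. The positive definite matrix $R=\Lambda_0^{1/2}C\Lambda_0^{1/2}$ then satisfies $R^{-1}=JRJ$, and (5) becomes $R\succeq\Delta R^{-1}$.

It follows that $R\succeq\sqrt\Delta I$. Since $R^{-1}$ is similar to $R$, also $R\preceq I/\sqrt\Delta$. Take $P=Q=\sqrt\Delta R$. Then $PS+SP=\sqrt\Delta\,\Lambda_0^{1/2}\mathbf 1\mathbf 1^{\mathsf T}\Lambda_0^{1/2}$ has rank one. ∎

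The next lemma supplies the constant $c_q$. It is proved in Appendix B.

**Lemma 4 (A potential above $s^q$).** *For each $q\ge1$, there is a positive measure $\tau$ on $(0,1]$ such that*

$$
u_\tau(s)\ge s^q\ \text{ for }0<s\le1,\qquad|\tau|\le2c_q,\qquad\tau\le q\,\omega.
$$

The last lemma turns solutions of the matrix equation into datasets. It is proved in Appendix C.

**Lemma 5 (Realization).** *Let $\Delta<\delta<1$, and let $1\ge s_1>\dots>s_r>0$ satisfy (5) with $\delta$ in place of $\Delta$. Fix $K\ge1$, $q\ge1$ and $\varepsilon>0$. For each of $\Phi=\mathbf K$ and $\Phi=\mathbf K^{1/2}$, there is an instance with $K$ sources, $m=Kr$, gap $\Delta$ and $D_q>K\sum_js_j^q-\varepsilon$. On the latter instance, $\Phi=\boldsymbol\Sigma$ has the same properties with probability tending to one as $N\to\infty$.*

*Proof of Theorem 1(i).* We may assume $r\ge2$. By Lemmas 2 and 3 and Pick's theorem (Lemma 6), there is an analytic $f$ on $\mathbb C_+$ with $|f|\le1$ and $f(s_j)=(-1)^j\sqrt\Delta$. Averaging $f(z)$ with $\overline{f(\bar z)}$ makes it real on $(0,\infty)$.

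Fix $y\in(-\sqrt\Delta,\sqrt\Delta)$. The function $f_y=(f-y)/(1-yf)$ is bounded by one and has a zero $t_j\in(s_{j+1},s_j)$ for each $j<r$. Dividing out the factors $(z-t_j)/(z+t_j)$ gives $\sum_jg(x,t_j)\le-\log|f_y(x)|$ for $x>0$. Integrating against the measure of Lemma 4, we obtain

$$
\sum_{j\ge2}s_j^q\le\sum_{j<r}u_\tau(t_j)\le\int\log\left|\frac{1-yf(x)}{f(x)-y}\right|d\tau(x).
$$

Now average over $y=\sqrt\Delta\,t$ with $t\sim\omega$. The integrand is nonnegative, so the integrals may be exchanged. Concavity gives $\mathbb E\log(1-yf(x))\le0$, and (9) gives $\mathbb E\log|f(x)-y|\ge\log(\sqrt\Delta/2)$. Therefore

$$
\sum_{j\ge2}s_j^q\le|\tau|\log(2/\sqrt\Delta)\le c_q\log(4/\Delta).
$$

Adding $s_1^q\le1$ proves the claim. ∎

*Proof of Theorem 1(ii).* Fix $a\in(0,1)$ and $\delta\in(\Delta,1)$, and put $k=\lfloor\frac12|\nu_a|\log(1/\delta)\rfloor$.

If $k\ge1$, take the points $t_0>\dots>t_k$ and the function $b$ of Lemma 7. Since $Z_k\ge\delta$, the function $\sqrt{\delta/Z_k}\,b$ is bounded by one on $\mathbb C_+$ and equals $(-1)^j\sqrt\delta$ at $t_j$. By Lemma 6, these points satisfy (5) with parameter $\delta$. If $k=0$, the single point $t_0=1$ satisfies it.

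For $k\ge1$, each interval $[t_{j+1},t_j]$ has $\nu_a$-mass $|\nu_a|/k$. In both cases, therefore,

$$
\sum_{j=0}^kt_j^q\ge\frac{k}{|\nu_a|}\int t^q\,d\nu_a\ge\frac12\log(1/\delta)\int t^q\,d\nu_a-1.\tag{6}
$$

Choose $\delta$ close to $\Delta$ and $a$ nearly optimal in (1), and apply Lemma 5. ∎

## IV. The Sharp Law for Multiple Sources

With $K$ sources, the scalar condition (5) is no longer available. We show that the constant per source is nevertheless the same.

### A. Limits of Multi-Source TCA

**Theorem 2 ($K$ sources).** *Let $q\ge1$, $\Delta\in(0,1)$ and $K\ge1$. Every instance with $K$ sources and gap $\Delta$ satisfies*

$$
D_q\le K\big(c_q\log(1/\Delta)+5q\big).
$$

*For every $\varepsilon>0$, there are instances with $K$ sources and gap $\Delta$, in the same sense as in Theorem 1(ii), for which*

$$
D_q\ge K\big(c_q\log(1/\Delta)-1\big)-\varepsilon.
$$

*Proof.* The lower bound follows from (6) and Lemma 5. For the upper bound, we estimate

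$$
\chi(t)=\prod_{j=1}^r\frac{t+s_j}{t-s_j},\qquad t\in(-1,1)\setminus\{s_1,\dots,s_r\}.
$$

*Step 1: two formulas for $\chi$.* Take $T$ and $Y$ from Lemma 2. Since $\|T\|\le2$, we can write $T=\alpha\beta^{\mathsf T}$ with $\alpha,\beta\in\mathbb R^{r\times K}$ of norm at most $\sqrt2$. By (3), $\|Y^{-1}\|\le1/\Delta$. Put $\tilde\alpha=Y^{-1}\alpha$, $\tilde\beta=Y^{-\mathsf T}\beta$ and $R=(t-S)^{-1}$. Equation (3) also gives

$$
(t+S)Y=Y(t-S)+\alpha\beta^{\mathsf T},\qquad Y(t+S)=(t-S)Y+\alpha\beta^{\mathsf T}.
$$

Taking determinants,

$$
\chi(t)=\det(I_K+\beta^{\mathsf T}R\tilde\alpha)=\det(I_K+\tilde\beta^{\mathsf T}R\alpha).\tag{7}
$$

*Step 2: a pointwise bound.* Let $V\in\mathbb R^{r\times k}$, with $k\le4K$, be an orthonormal basis for the span of the columns of $\alpha,\beta,\tilde\alpha,\tilde\beta$. Put $M(t)=V^{\mathsf T}RV$. In (7) we may replace $R$ by $\hat R=VM(t)V^{\mathsf T}$. Multiplying the two formulas gives

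$$
\chi(t)^2=\det\left(\begin{bmatrix}I&\beta^{\mathsf T}\hat R\end{bmatrix}\Theta\begin{bmatrix}I\\\hat R\alpha\end{bmatrix}\right),\qquad\Theta=\begin{bmatrix}I&\tilde\beta^{\mathsf T}\\\tilde\alpha&\tilde\alpha\tilde\beta^{\mathsf T}\end{bmatrix}.
$$

By (3), $\tilde\alpha\tilde\beta^{\mathsf T}=Y^{-1}TY^{-1}=SY^{-1}+Y^{-1}S$. This block therefore has norm at most $2/\Delta$, although it contains two factors of $Y^{-1}$. The off-diagonal blocks have norm at most $\sqrt2/\Delta$. Hence $\|\Theta\|\le\sqrt{1+8/\Delta^2}\le3/\Delta$.

Polar decomposition gives

$$
|\det(E_1\Theta E_2)|\le\|\Theta\|^K\det(E_1E_1^{\mathsf T})^{1/2}\det(E_2^{\mathsf T}E_2)^{1/2}
$$

whenever $E_1$ has $K$ rows and $E_2$ has $K$ columns. Let $\sigma_i$ be the decreasing singular values of $M(t)$, padded with zeros. Then $\chi(t)^2\le(3/\Delta)^K\prod_{i\le K}(1+2\sigma_i^2)$. Since $1+2\sigma^2\le\frac2{1-t^2}(1+(1-t^2)\sigma^2)$, we obtain

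$$
2\log|\chi(t)|\le K\log(1/\Delta)+h(t),\tag{8}
$$

where

$$
h(t)=K\log\frac6{1-t^2}+\log\det\big(I+(1-t^2)M(t)^2\big)\ge0.
$$

*Step 3: the mean of $h$.* For $|w|<1$, let $F(w)=(1-w^2)(I-2wS+w^2I)^{-1}$. With $s_j=\cos\phi_j$, its $j$th diagonal entry is

$$
\frac12\left(\frac{e^{i\phi_j}+w}{e^{i\phi_j}-w}+\frac{e^{-i\phi_j}+w}{e^{-i\phi_j}-w}\right),
$$

which has positive real part. The rational function $\det(I+V^{\mathsf T}F(w)V)$ thus has no zeros or poles in the open unit disc. It equals $2^k$ at $w=0$.

For $w=e^{i\phi}$ and $t=\cos\phi$, we have $V^{\mathsf T}F(w)V=-i\sin\phi\,M(t)$. Jensen's formula, which allows zeros and poles on the circle, gives

$$
\int\log\det\big(I+(1-t^2)M(t)^2\big)\,d\omega=2k\log2.
$$

By (9), $\int\log(1-t^2)\,d\omega=-\log4$. Therefore $\int h\,d\omega\le K(\log24+8\log2)<9K$.

*Step 4: conclusion.* Since $\log|\chi(t)|=\sum_jg(t,s_j)$ for $t>0$, Lemma 4 and (8) give

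$$
D_q\le\sum_ju_\tau(s_j)=\int\log|\chi|\,d\tau\le\frac{K|\tau|}2\log\frac1\Delta+\frac q2\int h\,d\omega\le K\big(c_q\log(1/\Delta)+5q\big).\qquad∎
$$

### B. Consequences for RF-TCA

*1) The gap needed for adaptation.* With one source, Theorem 1 shows that $D_2\ge D$ forces

$$
\Delta\le4e^{-(D-1)/c_2},
$$

and that the exponent $1/c_2\approx8.6$ is optimal. The Davis–Kahan argument in [1] asks for a number of random features proportional to the inverse square of the gap. The budget prescribed by that argument therefore grows exponentially with the number of dimensions replaced. This is a limit on that guarantee; we do not claim that so many features are necessary on each dataset.

*2) Slowly decaying spectra.* The left side of (4) is at least $x/y$. When $x>y>0$, both upper bounds therefore hold with

$$
\Delta=\frac{\sqrt x-\sqrt y}{\sqrt x+\sqrt y},\qquad x=\lambda_m(A),\quad y=\lambda_{m+1}(B),
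$$

or with any smaller positive value. Suppose that $\lambda_m(A)/\lambda_{m+1}(A)\ge1+c/m$, as for an exact power law. Then $D_2\le K(c_2\log m+O_c(1))$, uniformly in $\gamma$.

*3) Least-squares fit.* The case $q=1$ limits the total gain of linear predictors.

**Corollary 1.** *For every response matrix $\mathbf Y$ with $n$ rows and $\|\mathbf Y\|\le1$,*

$$
\Big|\,\|(I-\Pi_A)\mathbf Y\|_F^2-\|(I-\Pi_B)\mathbf Y\|_F^2\,\Big|\le D_1,
$$

*with equality for some such $\mathbf Y$. With one source and gap $\Delta$, the difference is at most $1+\frac1{2\pi}\log(4/\Delta)$.*

*Proof.* The difference equals $\operatorname{tr}[(\Pi_B-\Pi_A)\mathbf Y\mathbf Y^{\mathsf T}]$. The nonzero eigenvalues of $\Pi_B-\Pi_A$ are $\pm s_j$, and $0\preceq\mathbf Y\mathbf Y^{\mathsf T}\preceq I$. Equality holds when the columns of $\mathbf Y$ are orthonormal eigenvectors for the positive eigenvalues. ∎

The corollary applies to class indicators that are normalized to unit length and then centered. It bounds the gain summed over all classes, so a single class can still benefit substantially. It does not bound the accuracy of nonlinear classifiers.

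## V. Numerical Values

Here we evaluate the formulas; no experiments are involved.

For $q=1$, the integral in (1) equals $\pi/2$, and $\inf_a\mathcal K(a)=\pi/2$. Thus $c_1=1/(2\pi)$.

For $q=2$, the integral is $\mathcal E(\sqrt{1-a^2})$, where $\mathcal E$ is the complete elliptic integral of the second kind. Tabulated values give

$$
c_2=\max_a\frac{\mathcal E(\sqrt{1-a^2})}{2\pi\mathcal K(a)}\approx0.1163,
$$

attained near $a=0.65$. The choice $a=1/\sqrt2$ already gives $0.1159$, which exceeds $1/\pi^2\approx0.1013$.

**Table I.** Upper bounds of Theorem 1, rounded up.

| Gap $\Delta$ | $10^{-2}$ | $10^{-4}$ | $10^{-8}$ | $10^{-16}$ |
|---|---|---|---|---|
| $D_2$ | 1.70 | 2.24 | 3.31 | 5.45 |
| $D_1$ | 1.96 | 2.69 | 4.16 | 7.09 |

The RF-TCA experiments in [1] keep $m=100$ dimensions. For that output dimension, any single-source instance with gap $10^{-4}$ has $\operatorname{tr}\Pi_A\Pi_B>97.7$.

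## VI. Conclusion and Perspectives

We have determined how far TCA and RF-TCA can move from kernel PCA under a given eigen-gap. For each $q\ge1$, the answer is exact up to an additive constant per source. Once the gap is fixed, neither more random features nor a different regularization can raise this limit.

To exceed the limit at the same gap, a method must leave the formulation (TCA), for example by using a penalty of higher rank or by training its feature extractors. Our examples use many points in high dimension. It remains open whether $c_q$ is also approached when the data dimension is fixed.

## References

[1] Z. Feng, Y. Wang, J. Li, F. Yang, J. Lou, T. Mi, R. C. Qiu, and Z. Liao, "Robust and communication-efficient federated domain adaptation via random features," arXiv:2311.04686.

[2] S. J. Pan, I. W. Tsang, J. T. Kwok, and Q. Yang, "Domain adaptation via transfer component analysis," *IEEE Trans. Neural Netw.*, vol. 22, 2011.

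[3] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NIPS*, 2007.

[4] B. Schölkopf, A. Smola, and K.-R. Müller, "Nonlinear component analysis as a kernel eigenvalue problem," *Neural Comput.*, vol. 10, 1998.

[5] M. Ghifary, D. Balduzzi, W. B. Kleijn, and M. Zhang, "Scatter component analysis: A unified framework for domain adaptation and domain generalization," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 39, 2017.

[6] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

[7] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017; arXiv:1609.09494.

[8] B. Beckermann, A. Cortinovis, D. Kressner, and M. Schweitzer, "Low-rank updates of matrix functions II: Rational Krylov methods," *SIAM J. Numer. Anal.*, vol. 59, 2021.

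[9] S. Bravyi and D. Gosset, "Complexity of quantum impurity problems," *Commun. Math. Phys.*, vol. 356, 2017.

[10] P. W. Anderson, "Infrared catastrophe in Fermi gases with local scattering potentials," *Phys. Rev. Lett.*, vol. 18, 1967.

[11] H. Küttler, P. Otte, and W. Spitzer, "Anderson's orthogonality catastrophe for one-dimensional systems," *Ann. Henri Poincaré*, vol. 15, 2014.

[12] M. Gebert, "On an integral formula for Fredholm determinants related to pairs of spectral projections," arXiv:1705.02796.

[13] A. Pushnitski and S. Treil, "Inverse spectral problems for positive Hankel operators," arXiv:2503.22189.

[14] F. L. Bauer, "Optimally scaled matrices," *Numer. Math.*, vol. 5, 1963.

[15] H. Lewy and G. Stampacchia, "On the smoothness of superharmonics which solve a minimum problem," *J. Analyse Math.*, vol. 23, 1970.

[16] G. W. Soules, "Constructing symmetric nonnegative matrices," *Linear Multilinear Algebra*, vol. 13, 1983.

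[17] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[18] N. I. Akhiezer, *Elements of the Theory of Elliptic Functions*. AMS, 1990.

[19] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge Univ. Press, 1995.

## Appendix A: Useful Lemmas

**Lemma 6 (Pick [17, Ch. I]).** *Let $s_j>0$ be distinct and let $w_j$ be real. There is an analytic $f$ on $\mathbb C_+$ with $|f|\le1$ and $f(s_j)=w_j$ if and only if $[(1-w_iw_j)/(s_i+s_j)]\succeq0$.*

**Lemma 7 (Zolotarev [18, §§50–51], [7, §3]).** *Let $0<a<1$, $a'=\sqrt{1-a^2}$ and $k\ge1$. The points $t_j=\operatorname{dn}(j\mathcal K(a')/k,a')$, $0\le j\le k$, divide $[a,1]$ into $k$ intervals of equal $\nu_a$-mass. There are $p_i\in(a,1)$ such that $b(z)=\prod_{i=1}^k\frac{z-p_i}{z+p_i}$ satisfies*

$$
b(t_j)=(-1)^j\sqrt{Z_k},\qquad Z_k\ge e^{-2k/|\nu_a|}.
$$

Here $Z_k$ is the Zolotarev number of $[-1,-a]$ and $[a,1]$. The inequality is [7, (3.1)–(3.2)], since $|\nu_a|=\mathcal K(a')/(\pi\mathcal K(a))$.

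**Lemma 8 (Cauchy's inversion formula).** *For $s_1>\dots>s_r>0$, the matrix $C=[1/(s_i+s_j)]$ is positive definite, and*

$$
(C^{-1})_{ij}=\frac{(-1)^{i+j}d_id_j}{s_i+s_j},\qquad d_i=2s_i\prod_{l\ne i}\frac{s_i+s_l}{|s_i-s_l|}.
$$

We also use three standard facts from potential theory [19, Chs. 3–4].

- **Brelot–Cartan.** The infimum of a family of nonnegative superharmonic functions has a superharmonic lower semicontinuous regularization.
- **Riesz decomposition.** A nonnegative superharmonic $u$ on $\mathbb C_+$ that tends to zero on the imaginary axis and at infinity is the Green potential of $-\nabla^2u/(2\pi)$.
- **Continuity principle.** A potential is continuous if its restriction to the support of its measure is finite and continuous.

Finally, the arcsine law satisfies

$$
\int\log|x-t|\,d\omega(t)\ge-\log2,\quad\text{with equality for }x\in[-1,1].\tag{9}
$$

## Appendix B: Proof of Lemma 4

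*Two explicit potentials.* On $\mathbb C_+$, consider

$$
\varphi(z)=\operatorname{Re}\big(z-\sqrt{z^2-1}\big),\qquad\varphi_a(z)=\frac1{\mathcal K(a)}\operatorname{Re}\int_0^z\frac{dt}{\sqrt{(a^2-t^2)(1-t^2)}}.
$$

The first square root is asymptotic to $z$ at infinity, and the second is positive on $(0,a)$. Both functions are continuous, take values in $[0,1]$, and vanish on the imaginary axis and at infinity.

The function $\varphi$ is harmonic off $(0,1]$, where $\varphi(s)=s$. The function $\varphi_a$ is harmonic off $[a,1]$, where it equals $1$. Computing the jumps of their normal derivatives shows that $\varphi$ is the potential of $d\tau_1=t\,d\omega(t)$ on $(0,1)$, and that $\varphi_a=u_{\nu_a}$.

*The measure $\tau$.* Let $u$ be the infimum of all superharmonic functions on $\mathbb C_+$ that lie above $\varphi^q$. Its lower semicontinuous regularization still lies above the continuous function $\varphi^q$. Hence $u$ is itself superharmonic. Since $\varphi\ge\varphi^q$, we have $0\le u\le\varphi$. Thus $u$ is the Green potential of a positive measure $\tau$, and $u(s)\ge s^q$ on $(0,1]$.

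If $u(z)>\varphi(z)^q$, a constant separates these two functions on a small disc around $z$. The Poisson modification of $u$ on that disc is again a superharmonic majorant. By minimality, $u$ is harmonic near $z$.

On the connected set $\mathbb C_+\setminus(0,1]$, the function $\varphi^q$ is subharmonic. So $u-\varphi^q$ is nonnegative and superharmonic there, and is either everywhere positive or identically zero. In both cases $u$ is harmonic on this set. Consequently, $\tau$ is supported on the relatively closed contact set

$$
\mathcal C=\{s\in(0,1]:u(s)=s^q\}.
$$

By the continuity principle, $u$ is continuous.

*The bound $\tau\le q\omega$.* The function $v=q\varphi-\varphi^q$ is superharmonic, because $x\mapsto qx-x^q$ is concave and nondecreasing on $[0,1]$. The continuous function $q\varphi-u$ lies below $v$ and agrees with it on $\mathcal C$. It therefore satisfies the super-mean-value inequality at each point of $\mathcal C$. It is also superharmonic near every other point, since $u$ is harmonic there. Hence $q\varphi-u$ is superharmonic, which means that $\tau\le q\tau_1\le q\omega$.

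*The mass of $\tau$.* Let $\lambda\ge1$. The difference $\lambda\varphi(z/\lambda)-\varphi(z)$ is superharmonic on $\mathbb C_+\setminus(0,1]$ and has zero boundary values, so it is nonnegative. Thus $\lambda^qu(z/\lambda)$ is a superharmonic majorant of $\varphi^q$, and

$$
u(z)\le\lambda^qu(z/\lambda).
$$

For $a\in\mathcal C$ and $a\le s\le1$, taking $\lambda=s/a$ gives $u(s)\le s^q$. Hence $[a,1]\subset\mathcal C$. For such $a<1$, the symmetry of $g$ gives

$$
\tau([a,1])\le\int u_{\nu_a}\,d\tau=\int u\,d\nu_a=\int t^q\,d\nu_a\le2c_q.
$$

Since $\tau$ has no atoms, letting $a$ decrease to $\inf\mathcal C$ proves $|\tau|\le2c_q$. ∎

## Appendix C: Proof of Lemma 5

Condition (5) is unchanged when all the $s_j$ are multiplied by a common positive factor. At an arbitrarily small cost in $\sum_js_j^q$, we may therefore assume $s_1<1$. Lemma 3 gives a symmetric $P$ with spectrum in $[\delta,1]$ such that $T=PS+SP$ has rank one.

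*Step 1: two matrices with the prescribed angles.* Fix $e\in(0,\delta)$, and put $P_\pm=P\pm eI\succ0$. Define $M_1,M_2\succ0$ by

$$
\begin{bmatrix}I\\S\end{bmatrix}P_-\begin{bmatrix}I&S\end{bmatrix}+\begin{bmatrix}S\\I\end{bmatrix}P_+\begin{bmatrix}S&I\end{bmatrix}=\begin{bmatrix}M_1&T\\T&M_2\end{bmatrix}.\tag{10}
$$

The left side is positive semidefinite, so $\|M_1^{-1/2}TM_2^{-1/2}\|\le1$. We can thus write $T=\alpha\beta^{\mathsf T}$ with $\alpha\alpha^{\mathsf T}\preceq M_1$ and $\beta\beta^{\mathsf T}\preceq M_2$.

Choose $U,V\in\mathbb R^{2r\times r}$, each with orthonormal columns, such that $U^{\mathsf T}V=S$. Since $s_1<1$, the matrix $F=[U\ V]$ is invertible. Set

$$
\begin{aligned}
A_0&=eI+UP_-U^{\mathsf T}-F^{-\mathsf T}\operatorname{diag}(0,\,M_2-\beta\beta^{\mathsf T})F^{-1},\\
B_0&=eI-VP_+V^{\mathsf T}+F^{-\mathsf T}\operatorname{diag}(M_1-\alpha\alpha^{\mathsf T},\,0)F^{-1}.
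\end{aligned}
$$

By (10),

$$
F^{\mathsf T}(A_0-B_0)F=\begin{bmatrix}\alpha\\\beta\end{bmatrix}\begin{bmatrix}\alpha\\\beta\end{bmatrix}^{\mathsf T},
$$

so $A_0-B_0$ is positive semidefinite of rank one.

We have $A_0U=UP$, and $A_0\preceq eI$ on the orthogonal complement of $U$. Likewise, $B_0V=-VP$, and $B_0\succeq eI$ on the orthogonal complement of $V$. Thus $-I\preceq B_0\preceq A_0\preceq I$, and the $r$th eigen-gaps of $A_0$ and $B_0$ are at least $\delta-e$ and $\delta+e$. The sines between their top-$r$ eigenspaces are the singular values of $U^{\mathsf T}V=S$.

Choose $e<\delta$ and $\rho<1$ so that $\rho(\delta+e)/2>\Delta$. Using $K$-fold direct sums, define

$$
A_*=\tfrac12\big(I+\rho A_0^{\oplus K}\big),\qquad B_*=\tfrac12\big(I+\rho B_0^{\oplus K}\big).
$$

Then $0\prec B_*\preceq A_*\prec I$. At $m=Kr$, the gap of $A_*$ is positive and that of $B_*$ exceeds $\Delta$. Each $s_j$ occurs $K$ times among the sines. Since $A_*-B_*$ has rank $K$, we can write

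$$
B_*^{-1}=A_*^{-1}+\Xi\Xi^{\mathsf T}\tag{11}
$$

for a matrix $\Xi$ with $K$ columns.

*Step 2: the data points.* Put $d=2Kr+1$. Let $\lambda_1\ge\dots\ge\lambda_{d-1}$ be the eigenvalues of $A_*$, and set $\lambda_0=1$ and $\lambda_d=0$. For $0\le k<d$, let $\Pi_k$ be the projector on $\mathbb R^d$ that keeps the first $k$ coordinates and averages the others. These projectors are nested, with ranks $k+1$. Hence

$$
M=\sum_{k=0}^{d-1}(\lambda_k-\lambda_{k+1})\Pi_k=\frac{\mathbf 1\mathbf 1^{\mathsf T}}d+OA_*O^{\mathsf T}
$$

for some isometry $O:\mathbb R^{d-1}\to\mathbf 1^\perp$. Its entries are

$$
M_{uv}=\phi_{\min(u,v)}+\lambda_u1_{u=v},\qquad\phi_u=\sum_{k<u}\frac{\lambda_k-\lambda_{k+1}}{d-k}.
$$

The $\phi_u$ are positive and nondecreasing. With $\zeta_u=\log(\phi_u/\phi_1)\ge0$, the matrix $[\log(M_{uv}/\phi_1)]$ equals $[\min(\zeta_u,\zeta_v)]$ plus a nonnegative diagonal. It is therefore the Gram matrix of some vectors $z_1,\dots,z_d\in\mathbb R^d$.

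Fix $R>\max_u\|z_u\|$. Take $n=dh$ points in $d$ clusters of size $h$. If point $i$ lies in cluster $u(i)$, set

$$
x_i=\Big(z_{u(i)},\ \sqrt{R^2-\|z_{u(i)}\|^2}\ \mathbf e_i\Big)\in\mathbb R^{d+n},
$$

where $\mathbf e_i$ is the $i$th coordinate vector. For $i\ne j$,

$$
e^{-\|x_i-x_j\|^2/2}=\kappa M_{u(i)u(j)},\qquad\kappa=e^{-R^2}/\phi_1.
$$

With the isometry $E=I_d\otimes\mathbf 1_h/\sqrt h$, we obtain, in spectral norm as $h\to\infty$,

$$
\hat G:=\mathbf K/(\kappa h)=EME^{\mathsf T}+O(1/h).\tag{12}
$$

In particular, $\|\hat G\|\to1$.

*Step 3: the domains.* Let $w_1,\dots,w_K$ be the columns of $O\Xi$, let $w_0=0$, and let $\bar w$ be the mean of $w_0,\dots,w_K$. Fix $\eta>0$ so small that the vectors

$$
\pi_k=\frac{\mathbf 1+\eta(w_k-\bar w)}{K+1},\qquad0\le k\le K,
$$

have positive entries. They sum to $\mathbf 1$. Assign $h\pi_k(u)+O(1)$ points of cluster $u$ to domain $k$, with domain $0$ as the target.

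Since $w_k\perp\mathbf 1$, each domain has $n/(K+1)+O(1)$ points. It follows that $\hat L=(d\sqrt h/\eta)L$ is bounded and that $E^{\mathsf T}\hat L\to O\Xi$.

*Step 4: the limit.* Take $G=\mathbf K$ and $\gamma=\kappa\eta^2/d^2$. Then

$$
\frac B{\kappa h}=H\big(\hat G-\hat G\hat L(I+\hat L^{\mathsf T}\hat G\hat L)^{-1}\hat L^{\mathsf T}\hat G\big)H.
$$

The matrix $H$ annihilates $E\mathbf 1$ and fixes the columns of $EO$. By (11), (12) and the Woodbury identity,

$$
\frac A{\|G\|}=(EO)A_*(EO)^{\mathsf T}+o(1),\qquad\frac B{\|G\|}=(EO)B_*(EO)^{\mathsf T}+o(1)
$$

in spectral norm. Both $A_*$ and $B_*$ have a positive gap at $m$. Weyl's inequality and the Davis–Kahan theorem [6] show that the gaps and the $m$ principal angles converge. For large $h$, the relative gap of $B$ therefore exceeds $\Delta$, and $D_q>K\sum_js_j^q-\varepsilon$. This proves the claim for R-TCA.

For vanilla TCA, $G=\mathbf K^2$. Build $M$ from the numbers $\sqrt{\lambda_k}$, so that $M^2=\mathbf 1\mathbf 1^{\mathsf T}/d+OA_*O^{\mathsf T}$. Steps 3 and 4 then apply with $\hat G=\mathbf K^2/(\kappa h)^2$ and $\gamma=\kappa^2h\eta^2/d^2$.

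For RF-TCA, fix the R-TCA dataset. The law of large numbers gives $\boldsymbol\Sigma^{\mathsf T}\boldsymbol\Sigma\to\mathbf K$ almost surely as $N\to\infty$. Both gaps are positive and both required inequalities are strict, so they hold with probability tending to one. ∎
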